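# A Feldman–Hájek Theorem for Multivariate Brown–Resnick Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the laws of two multivariate Brown–Resnick processes with continuous Gaussian log-spectral processes on a compact set. Without further assumptions, the laws are equivalent if and only if the tilted spectral processes are equivalent. Explicitly, the pseudo cross-variograms $\gamma,\tilde\gamma$ must generate the same reproducing kernel space $\mathcal H$, and $\gamma-\tilde\gamma$ must belong to $\mathcal H\otimes\mathcal H$. If $\mathcal H$ contains bump functions and $\tilde\gamma$ vanishes only on the diagonal, the laws are singular if and only if this criterion fails on every neighbourhood of some point. In this case equivalence is a global property and singularity a local one, and the Gaussian dichotomy breaks down. The main step is a rigidity theorem for maxima of independent Gaussian processes.

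**Key Words:** Multivariate max-stable process; Brown–Resnick process; homogeneous functional; equivalence and singularity; fixed-domain asymptotics

**AMS Classification:** Primary 60G70; secondary 60G15, 60G30

## 1. Introduction

Consider a max-stable process $(X_1(t),\dots,X_d(t))$, $t\in\mathcal T$, with continuous paths and non-degenerate $\alpha$-Fréchet margins, where $\mathcal T\subset\mathbb R^p$ is compact. We view it as a scalar process $X$ on $D=\mathcal T\times\{1,\dots,d\}$ and write $P$ for its law on $C=C(D)$. By [7, 12] we may assume that
$$X=\max_{i\ge1}\Gamma_i^{-1/\alpha}Z^{(i)}. \tag{1.1}$$
Here the $\Gamma_i$ are the arrival times of a unit-rate Poisson process. Independently of them, the $Z^{(i)}$ are independent copies of a continuous spectral process $Z\ge0$, which is almost surely not identically zero and satisfies $\mathbb E\{\max_D Z^\alpha\}<\infty$. For $z\in D$ the tilted process $\Theta^{[z]}$ is defined by
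$$\mathbb P\{\Theta^{[z]}\in A\}=\mathbb E\{Z^\alpha(z)\,\mathbb I(Z/Z(z)\in A)\}\big/\mathbb E\{Z^\alpha(z)\}.$$

Let $E_\alpha$ be the class of measurable $\alpha$-homogeneous maps $H:C\to[0,\infty]$. Hashorva and Kume [14, Prop. 2.1] showed that $P$, the numbers $\mathbb E\{H(Z)\}$ for $H\in E_\alpha$, and the laws of the tilted processes carry the same information, once the margins are fixed. This decides when two max-stable laws are *equal*. We ask when they have *the same null sets*, and when they are *singular*. The answer governs what can be learnt from a few densely observed paths.

For Gaussian processes the answer is the Feldman–Hájek theorem [10, 13], on which fixed-domain spatial statistics is built [22, 23]. In spatial extremes the role of Gaussian processes is played by the Brown–Resnick processes [3, 15], whose multivariate versions were developed in [11, 18]. For these, $\alpha=1$ and
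$$Z=e^{Y-V/2},\qquad V(s)=\operatorname{Var}Y(s), \tag{1.2}$$
where $Y$ is a centred Gaussian process on $D$ with continuous paths. The law $P$ depends only on the pseudo cross-variogram $\gamma(s,t)=\operatorname{Var}(Y(s)-Y(t))$, and
$$\ln\Theta^{[z]}\overset d=Y-Y(z)-\gamma(\cdot,z)/2, \tag{1.3}$$
see [14, Lem. 4.2] and its proof.

It is not hard to see that equivalent tilted processes give equivalent max-stable laws. The converse is false in general, already for Smith processes (Example 5). A path of $X$ is a patchwork of several spectral functions, and a patchwork from one model can imitate a single spectral function of another. Our main result, Theorem 2.2, is that the converse holds for all processes (1.2). It requires no stationarity, smoothness or non-degeneracy.

Section 2 contains the criteria, Section 3 the underlying theorem on Gaussian measures, and Section 4 examples. The proofs are given in Section 5.

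We close with the related literature. The spectral functions that contribute to a path are studied in [8, 19], and the cells they occupy in [9]. Proposition 2.1 below is a version of the Palm computation of Dombry and Eyi-Minko [8]. Fixed-domain results for Brown–Resnick processes concern particular statistics in particular models, namely power variations [20] and composite likelihoods [4]. We are not aware of an earlier criterion for equivalence or singularity of these laws.

## 2. Results

We write $\ll$, $\sim$ and $\perp$ for absolute continuity, equivalence and singularity. A tilde marks the objects attached to a second process. For a probability measure $\nu$ on $C$, let $\nu^{\vee k}$ be the law of the pointwise maximum of $k$ independent samples from $\nu$. Let $C_+$ be the set of strictly positive elements of $C$.

**Proposition 2.1.** *Let $X$ be as in (1.1). Let $\nu$ be the law of $RZ$, where $R$ is independent of $Z$ and has a positive density on $(0,\infty)$. Then*
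$$P\sim\sum_{k\ge1}2^{-k}\,\nu^{\vee k}(\,\cdot\cap C_+).$$
*In particular, $P\ll\tilde P$ if $\mathbb E\{H(\tilde Z)\}=0$ implies $\mathbb E\{H(Z)\}=0$ for all $H\in E_\alpha$.*

In the rest of this section $X$ and $\tilde X$ are Brown–Resnick processes as in (1.2). For compact $U\subset D$ and $o\in U$, let $\mathcal H(U)$ be the reproducing kernel Hilbert space on $U$ with kernel
$$K(s,t)=1+\tfrac12\big(\gamma(s,o)+\gamma(t,o)-\gamma(s,t)\big). \tag{2.1}$$
Up to an equivalent norm it does not depend on $o$ (Lemma 5.1). Put $\mathcal H=\mathcal H(D)$. We call $\gamma$ and $\tilde\gamma$ *compatible on $U$* if
$$\mathcal H(U)=\tilde{\mathcal H}(U)\ \text{ as sets},\qquad (\gamma-\tilde\gamma)|_{U\times U}\in\mathcal H(U)\otimes\mathcal H(U), \tag{2.2}$$
where the Hilbert tensor product is regarded as a space of functions on $U\times U$.

**Theorem 2.2.** *The following statements are equivalent.*

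*i) $P\sim\tilde P$.*

*ii) For every $H\in E_\alpha$, $\mathbb E\{H(Z)\}=0$ if and only if $\mathbb E\{H(\tilde Z)\}=0$.*

*iii) The laws of $\Theta^{[z]}$ and $\tilde\Theta^{[z]}$ are equivalent for one, and then for every, $z\in D$.*

*iv) $\gamma$ and $\tilde\gamma$ are compatible on $D$.*

For singularity we use the following bump condition.

**(B)** For every $z\in D$ and every neighbourhood $O$ of $z$, some non-negative $h\in\mathcal H$ vanishes outside $O$ and satisfies $h(z)>0$.

**Theorem 2.3.** *i) If some $z\in D$ has no compact neighbourhood on which $\gamma$ and $\tilde\gamma$ are compatible, then $P\perp\tilde P$.*

*ii) The converse holds if $\mathcal H$ satisfies (B) and $\tilde\gamma(s,t)>0$ for all $s\ne t$.*

**Corollary 2.4.** *Under the assumptions of Theorem 2.3 ii), $P\perp\tilde P$ if and only if, for some $j\le d$, the univariate processes $X_j$ and $\tilde X_j$ have singular laws.*

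**Remark 2.5.** i) Condition (B) holds if $Y$ is stationary with a spectral density matrix bounded below by $c(1+|\omega|)^{-r}I_d$ for some $c,r>0$. It also holds if $d=1$ and $Y$ has stationary increments with such a spectral density. Indeed, $\mathcal H$ then contains the restrictions of all Schwartz functions. This covers the Matérn models and the variograms $c|s-t|^a$, $0<a<2$.

ii) If $P\not\perp\tilde P$, a parameter that takes different values under $P$ and $\tilde P$ cannot be estimated consistently from a fixed number of paths. Under the assumptions of Corollary 2.4, this applies to every feature of the dependence between the components, even when the law of each component is known.

iii) Suppose (2.2) holds on $D$. By the Blackwell–Dubins theorem [1], the two conditional laws of the path given its values at $z_1,\dots,z_n$ merge almost surely in total variation as $n\to\infty$. Conditional simulation with a wrong but compatible variogram is therefore asymptotically exact.

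iv) We do not obtain a variogram criterion for one-sided absolute continuity, nor for singularity without (B). Examples 2 and 4 show that both questions differ from those answered above.

## 3. Maxima of Gaussian processes

For a Gaussian measure $\mu$ on $C$, write $m_\mu$ for its mean and $K_\mu$ for its covariance function. Its Cameron–Martin space $\mathcal H_\mu$ is the reproducing kernel space of $K_\mu$. For compact $U\subset D$, let $\mu_U$ be the image of $\mu$ under restriction to $U$. We use three classical facts, see [2, Ch. 2 and 6] and [16].

- **(G1)** The translate $\mu(\cdot-f)$ is equivalent to $\mu$ if $f\in\mathcal H_\mu$, and singular to $\mu$ otherwise.
- **(G2)** A Borel set that is invariant up to null sets under all translations by $\mathcal H_\mu$ has measure $0$ or $1$.
- **(G3)** Two Gaussian measures $\mu,\mu'$ are either equivalent or singular. They are equivalent if and only if $\mathcal H_\mu=\mathcal H_{\mu'}$ as sets, $m_\mu-m_{\mu'}\in\mathcal H_\mu$, and $K_\mu-K_{\mu'}\in\mathcal H_\mu\otimes\mathcal H_\mu$.

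The difficult half of Theorem 2.2 follows from the next result, which holds on any compact metric space $D$.

**Theorem 3.1.** *Let $\mu_0,\mu_1$ be Gaussian measures on $C(D)$ whose Cameron–Martin spaces each contain a strictly positive function. If $\mu_0\not\perp\mu_1^{\vee k}$ and $\mu_1\not\perp\mu_0^{\vee l}$ for some $k,l\ge1$, then $\mu_0\sim\mu_1$.*

The obvious approach would be to locate, from the path of a maximum, the places where the maximising sample changes. We do not know whether this is possible for a general rough process, even on an interval. Instead, we identify two points of $D$ whenever no decomposition of a Gaussian path into a maximum can separate them. Over the resulting quotient space, membership of the Cameron–Martin space turns out to be a local property. This allows local Hilbert–Schmidt conditions to be glued together.

## 4. Brown–Resnick and Smith processes

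In Examples 2 and 3 the variance $V$ is constant and the constants lie in the Cameron–Martin space of $Y$. By Lemma 5.1, compatibility on $U$ then means that $Y|_U$ and $\tilde Y|_U$ have equivalent laws.

**Example 1 (no dichotomy).** Let $d=1$, $\mathcal T=[0,2]$ and $\gamma(s,t)=2|s-t|$, which is the process of [3]. Then $\mathcal H=W^{1,2}(\mathcal T)$, and $\mathcal H\otimes\mathcal H$ consists of the functions $f$ with $f,\partial_sf,\partial_tf,\partial_s\partial_tf\in L^2$.

For the Ornstein–Uhlenbeck variogram $\tilde\gamma=2(1-e^{-|s-t|})$ we have $\tilde{\mathcal H}=\mathcal H$ and $\gamma-\tilde\gamma\in C^2$. Hence $P\sim\tilde P$.

Slepian's variogram $\tilde\gamma=2\min(|s-t|,1)$ equals $\gamma$ on intervals of length at most one, but $\partial_s\partial_t(\gamma-\tilde\gamma)$ is a non-zero singular measure. The Gaussian laws are thus singular, cf. [21], while $P$ and $\tilde P$ are neither equivalent nor singular.

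**Example 2 (cross-correlation).** Let $d=2$, $\mathcal T=[0,1]$ and $\operatorname{Cov}(Y_i(s),Y_j(t))=\varrho_{ij}e^{-|s-t|}$, with $\varrho_{ii}=1$ and $\varrho_{12}=\varrho\in(-1,1)$. The laws $\mu_\varrho$ of $Y$ have a common Cameron–Martin space. They are pairwise singular, since the quadratic covariation reveals $\varrho$. By Theorem 2.2 and Corollary 2.4, no two of the laws $P_\varrho$ are equivalent and no two are singular.

Moreover, $P_0\ll P_\varrho$. To see this, take two independent samples from $\mu_\varrho$. With positive probability the first dominates throughout the first component and the second throughout the second. On this event the law of their maximum is absolutely continuous with respect to $\mu_0$. Lemma 5.2 ii) gives $\mu_0\ll\mu_\varrho^{\vee2}$, and Proposition 2.1 applies. In particular, both hypotheses of non-singularity in Theorem 3.1 are needed.

**Example 3 (Matérn models).** Let $d=1$, $p\le3$, and let $\mathcal T$ have interior points. Let $Y$ be a Matérn field with variance $\sigma^2$, inverse range $\kappa$ and smoothness $\beta$. For fixed $\beta$, two such Gaussian laws on $\mathcal T$, or on any ball, are equivalent exactly when the values of $\sigma^2\kappa^{2\beta}$ agree [23, Thm. 2]. For different $\beta$, the Cameron–Martin spaces on a ball are different Sobolev spaces. Hence the Brown–Resnick laws are equivalent if the pairs $(\beta,\sigma^2\kappa^{2\beta})$ agree, and singular otherwise.

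**Example 4 (condition (B) cannot be dropped).** Let $\mathcal T$ be the unit circle, $d=2$ and $Y_j(u)=r_j\langle u,W\rangle$, with $W$ standard normal in $\mathbb R^2$. Compare $(r_1,r_2)=(1,2)$ with $(r_1,r_2)=(2,1)$. Both variograms are positive off the diagonal, and they are compatible on each $\mathcal T\times\{j\}$. Nevertheless $P\perp\tilde P$.

Indeed, $\ln X_j(u)=\phi(r_ju)-r_j^2/2$, where $\phi$ is a locally finite maximum of affine functions. Fix $e\in\mathcal T$ and put $\psi(r)=\phi(re)$. Let $w_j$ be minus the second derivative of $\ln X_j$ along the circle. Almost surely $w_j(\pm e)=\pm r_j\psi'(\pm r_j)\neq0$. Put $v_j=w_j(e)+w_j(-e)$.

In the first model, convexity of $\psi$ gives $v_2\ge2v_1\ge0$, and $v_2=0$ forces $w_2(e)=2w_1(e)$. So $(v_2,|w_2(e)|)$ exceeds $(v_1,|w_1(e)|)$ lexicographically. In the second model the order is reversed.

**Example 5 (Smith processes).** Let $d=\alpha=1$, $\mathcal T=[0,1]$ and $Z(t)=L(t-W)/q(W)$, where $W$ has a positive density $q$. Take probability densities $L(t)\propto e^{-|t|}$ and $\tilde L(t)\propto e^{-||t|-2|}$.

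On the logarithmic scale, $\nu$ is carried by the lines $a\pm t$ and the peaks $a-|t-w|$, $0<w<1$. On each of these families it is equivalent to Lebesgue measure in the parameters. The measure $\tilde\nu$ charges in addition the valleys $a+|t-w|$, so the tilted processes are not equivalent. However, a valley is the maximum of two lines, and therefore $\nu\ll\tilde\nu\ll\nu+\nu^{\vee2}$. Proposition 2.1 gives $P\sim\tilde P$.

## 5. Proofs

**Proof of Proposition 2.1.** Every point of $D$ has a neighbourhood on which $Z$ is bounded away from zero with positive probability. By compactness, $\min_DX>0$ almost surely. For each $\varepsilon>0$, only finitely many terms in (1.1) exceed $\varepsilon$ somewhere. Hence $X$ is almost surely the maximum of finitely many terms.

The points $(\Gamma_i^{-1/\alpha},Z^{(i)})$ form a Poisson process whose intensity $\Lambda$ is equivalent to the law of $(R,Z)$. Let $N_k(A)$ count the $k$-tuples of distinct points $(r_i,f_i)$ for which $x=\max_{i\le k}r_if_i$ lies in $A$ and equals $X$. The multivariate Mecke formula [17, Thm. 4.4] gives
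$$\mathbb E\{N_k(A)\}=\int\mathbb I(x\in A)\,\mathbb P\{X\le x\}\,d\Lambda^{\otimes k}.$$
Since $\max_DX$ is Fréchet distributed and $\min_DX>0$, we have $\mathbb P\{X\le x\}>0$ exactly when $x\in C_+$. Further, $P(A)=0$ if and only if $\mathbb E\{N_k(A)\}=0$ for all $k$. This proves the first claim.

For the second, let $\tilde\nu(A)=0$, where we may assume $0\notin A$. The map $H(f)=\int_0^\infty\mathbb I(rf\in A)r^{-\alpha-1}dr$ lies in $E_\alpha$, and $\mathbb E\{H(\tilde Z)\}=0$. Thus $\mathbb E\{H(Z)\}=0$, that is, $\nu(A)=0$. So $\nu\ll\tilde\nu$, and the first claim applies. $\square$

**Lemma 5.1.** *In the model (1.2), let $\mu$ be the law of $N+Y-V/2$, with $N$ an independent standard normal variable. Let $U\subset D$ be compact and $o\in U$. The Cameron–Martin space of $\mu_U$ is $\mathcal H(U)$, up to an equivalent norm. Moreover, the following are equivalent: $\mu_U\sim\tilde\mu_U$; the laws of $\Theta^{[o]}|_U$ and $\tilde\Theta^{[o]}|_U$ are equivalent; (2.2) holds.*

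*Proof.* Use the coordinates $(x(o),x-x(o))$. Given $Y$, the first has a positive density under $\mu$. The second differs from the right side of (1.3), with $z=o$, by the function $-\operatorname{Cov}(Y(\cdot)-Y(o),Y(o))$. This function lies in the Cameron–Martin space of $Y-Y(o)$. Hence $\mu_U$ is equivalent to the law of $N+\ln\Theta^{[o]}|_U$, which has covariance (2.1) and mean $-\gamma(\cdot,o)/2$. This gives the first assertion and the first equivalence.

Put $\Delta=\gamma-\tilde\gamma$. We have $1=K(\cdot,o)\in\mathcal H(U)$ and
$$2(K-\tilde K)=\Delta(\cdot,o)\otimes1+1\otimes\Delta(\cdot,o)-\Delta.$$
Also, $\Delta\in\mathcal H(U)\otimes\mathcal H(U)$ implies $\Delta(\cdot,o)\in\mathcal H(U)$. So the conditions on the mean and on the covariance in (G3) are together equivalent to $\Delta\in\mathcal H(U)\otimes\mathcal H(U)$. $\square$

A measure $Q$ is *quasi-invariant under $f$* if $Q(\cdot-f)\sim Q$. The next lemma collects standard arguments from the theory of such measures.

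**Lemma 5.2.** *Let $\mu$ be a Gaussian measure on $C$, and let $Q$ be a finite measure with $Q\not\perp\mu$.*

*i) If $f\in C$ and $Q$ is quasi-invariant under all real multiples of $f$, then $f\in\mathcal H_\mu$.*

*ii) If $Q$ is quasi-invariant under all elements of $\mathcal H_\mu$, then $\mu\ll Q$.*

*iii) Suppose $\mathcal H_\mu$ contains a strictly positive function. If $F\subset D$ is compact and non-empty and $i\ne j$, then $\max_F(y_j-y_i)\ne0$ for $\mu^{\otimes k}$-almost all $y\in C^k$.*

*Proof.* i) Otherwise the measures $\mu(\cdot-\lambda f)$, $\lambda\in\mathbb R$, are pairwise singular by (G1), and none of them is singular to $Q$. The absolutely continuous parts of $Q$ with respect to them are then uncountably many non-zero, pairwise singular measures below $Q$. This is impossible for a finite measure.

ii) The $\mu$-absolutely continuous part of $Q$ is non-zero and quasi-invariant under $\mathcal H_\mu$. Apply (G2) to the set where its density is positive.

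iii) Translate the exceptional set in the $j$th coordinate by the multiples of the positive function. These translates are pairwise disjoint, and by (G1) all have positive measure if one has. $\square$

For $y\in C^k$, put $M(y)=\max_iy_i$ and call the closed sets $S_i(y)=\{s:y_i(s)=M(y)(s)\}$ the *cells* of $y$. We write $M\pi$ for the image of a measure $\pi$ under $M$.

Given compact sets $W_1,\dots,W_k$ covering $D$, define also
$$M^*(y)(s)=\max\{y_i(s):s\in W_i\}. \tag{5.1}$$
The map $M^*$ depends only on the restrictions $y_i|_{W_i}$ and is Lipschitz for the supremum norms. In particular, $\{y:M^*(y)\in C\}$ is closed. If $S_i(y)\subset W_i$ for all $i$, then $M^*(y)=M(y)$.

**Proof of Theorem 3.1.**

*Step 1: the Cameron–Martin spaces agree.* Since $M(y_1+h,\dots,y_k+h)=M(y)+h$, the measure $\mu_1^{\vee k}$ is quasi-invariant under $\mathcal H_{\mu_1}$. Lemma 5.2 i) gives $\mathcal H_{\mu_1}\subset\mathcal H_{\mu_0}$, and the reverse inclusion follows by symmetry. In this proof, $\mathcal H$ denotes the common space with the norm of $\mathcal H_{\mu_0}$.

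*Step 2: splittings.* For $a,b\in\{0,1\}$, an *$(a,b)$-splitting* is a probability measure $\pi$ on $C^k$, for some $k$, such that
$$\pi\ll\mu_b^{\otimes k},\qquad M\pi\ll\mu_a.$$
Conditioning a splitting on an event of positive probability gives a splitting of the same type.

Splittings of all four types exist. For $a=b$ take $\pi=\mu_a$. For $a\ne b$, the hypothesis provides $k$ and a Borel set $A$ such that $\mu_b^{\vee k}|_A$ is non-zero and absolutely continuous with respect to $\mu_a$. Condition $\mu_b^{\otimes k}$ on $M^{-1}(A)$.

Say that $y$ *separates* two compact sets if none of its cells meets both. A splitting separates them if almost every $y$ does.

**Claim.** Suppose an $(a,b)$-splitting $\pi$ on $C^k$ separates each pair in a finite list, and a $(b,c)$-splitting $\pi'$ on $C^l$ separates each pair in a second finite list. Then some $(a,c)$-splitting separates all pairs in both lists.

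We first arrange that $M\pi'\sim\mu_b$. Let $E\subset C^l$ be the open set of all $y$ that separate the pairs in the second list. It is invariant under adding the same function to all coordinates. Thus $Q=M(\mu_c^{\otimes l}|_E)$ is quasi-invariant under $\mathcal H$. Since $M\pi'\ll Q$, we have $Q\not\perp\mu_b$, and Lemma 5.2 ii) gives $\mu_b\ll Q$. Choose a Borel set $A$ with $Q|_A\sim\mu_b$, and replace $\pi'$ by $\mu_c^{\otimes l}$ conditioned on $E\cap M^{-1}(A)$.

Let $\kappa(x,\cdot)$ be the regular conditional law under $\pi'$ given $M=x$. It is carried by $M^{-1}(x)$ for $\mu_b$-almost all $x$, and $\mu_b\kappa\sim\pi'$. Draw $y$ from $\pi$. Then, independently for each $i$, draw a row $(y_{i1},\dots,y_{il})$ from $\kappa(y_i,\cdot)$. The law of the array $(y_{ij})$ satisfies
$$\pi\kappa^{\otimes k}\ll(\mu_b\kappa)^{\otimes k}\sim(\pi')^{\otimes k}\ll\mu_c^{\otimes kl},$$
and its maximum is $M(y)$. So this law is an $(a,c)$-splitting. The cell of $y_{ij}$ in the array is $S_i(y)\cap S_j(y_{i1},\dots,y_{il})$, which proves the Claim.

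Applying the Claim on both sides shows that a pair separated by some splitting is separated by a splitting of each type.

*Step 3: a quotient of $D$.* Write $s\approx t$ if no splitting separates $\{s\}$ and $\{t\}$. By Lemma 5.2 iii), under any splitting a fixed point lies almost surely in exactly one cell. Because splittings can be conditioned, $s\approx t$ means that under every splitting $s$ and $t$ lie almost surely in the same cell. Hence $\approx$ is an equivalence relation.

Cells are closed and finite in number. So any $y$ that separates $\{s\}$ and $\{t\}$ also separates the closed balls of radius $1/n$ around them, for some $n$. By conditioning, if $s\not\approx t$ then some splitting separates fixed compact neighbourhoods of $s$ and $t$.

It follows that $\approx$ is closed, so $D/\!\approx$ is compact and metrisable. Pulling back a metric gives a continuous pseudometric $\rho$ on $D$ which vanishes exactly on $\approx$. Put $B(s,r)=\{t:\rho(s,t)\le r\}$.

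For $\varepsilon>0$, the compact set $\{\rho\ge\varepsilon\}\subset D\times D$ is covered by finitely many products of separated neighbourhoods. Repeated use of the Claim gives
$$\text{a }(0,0)\text{-splitting whose cells almost surely have }\rho\text{-diameter at most }\varepsilon. \tag{5.2}$$

*Step 4: equivalence on pairs of balls.* Fix $s$ and a splitting, and let $F=B(s,0)$. Almost surely, a countable dense subset of $F$ lies in the cell $S_i(y)$ that contains $s$. Then $\max_F(y_j-y_i)\le0$ for $j\ne i$, and the inequality is strict by Lemma 5.2 iii). The compact sets $B(s,r)$ decrease to $F$ as $r\downarrow0$. Consequently,
$$\text{almost surely, the cell containing }s\text{ contains }B(s,r)\text{ for some }r>0. \tag{5.3}$$

Apply (5.3) to a $(0,1)$-splitting. After conditioning, there are fixed $i$ and $r>0$ such that $M(y)=y_i$ on $U=B(s,r)$. The law of this restriction is absolutely continuous with respect to both $\mu_{0,U}$ and $\mu_{1,U}$. By (G3), $\mu_{0,U}\sim\mu_{1,U}$.

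Now let $s\not\approx t$ and $a\in\{0,1\}$. Apply (5.3) to an $(a,a)$-splitting that separates $\{s\}$ and $\{t\}$. After conditioning, there are fixed $i\ne j$ and disjoint balls $U=B(s,r)$, $U'=B(t,r)$ such that $M(y)=y_i$ on $U$ and $M(y)=y_j$ on $U'$. The Gaussian measures $\mu_{a,U\cup U'}$ and $\mu_{a,U}\otimes\mu_{a,U'}$ are therefore not singular, and hence equivalent.

Equivalence is preserved when $r$ is decreased. Thus for all $s,t$ there is $r>0$ such that $\mu_0$ and $\mu_1$ are equivalent on $B(s,r)\cup B(t,r)$. By compactness of $D\times D$, a single radius $\delta>0$ works for all pairs. Take a $\delta/2$-net $s_1,\dots,s_n$ for $\rho$ and put $U_j=B(s_j,\delta)$. Then
$$\mu_{0,U_i\cup U_j}\sim\mu_{1,U_i\cup U_j},\qquad 1\le i,j\le n. \tag{5.4}$$

*Step 5: membership of $\mathcal H$ is local.* We show that
$$f\in C,\quad f=h_j\text{ on }U_j\text{ with }h_j\in\mathcal H\text{ for all }j\quad\Longrightarrow\quad f\in\mathcal H. \tag{5.5}$$
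Take a splitting $\pi$ on $C^k$ as in (5.2) with $\varepsilon=\delta/2$. Each of its cells lies in some $U_j$. After conditioning, there is a fixed map $i\mapsto j(i)$ with $S_i(y)\subset U_{j(i)}$ almost surely.

Define $M^*$ by (5.1) with $W_i=U_{j(i)}$, and put
$$E=\{y:M^*(y)\in C\},\qquad Q=M^*(\mu_0^{\otimes k}|_E).$$
Since $M^*=M$ holds $\pi$-almost surely, we have $M\pi\ll Q$, and so $Q\not\perp\mu_0$. For every real $\lambda$,
$$M^*(y_1+\lambda h_{j(1)},\dots,y_k+\lambda h_{j(k)})=M^*(y)+\lambda f.$$
This translation preserves $E$ and the null sets of $\mu_0^{\otimes k}$. Hence $Q$ is quasi-invariant under $\lambda f$, and Lemma 5.2 i) proves (5.5).

*Step 6: gluing.* By (5.4) and (G3), the function $m_{\mu_0}-m_{\mu_1}$ agrees on each $U_j$ with an element of $\mathcal H$. By (5.5) it belongs to $\mathcal H$.

Write $K_s=K_{\mu_0}(\cdot,s)$. Let $\Pi_U$ be the orthogonal projection of $\mathcal H$ onto the closed span of $\{K_s:s\in U\}$, and put $\Pi_j=\Pi_{U_j}$. Thus $\Pi_jh$ is the only element of $\Pi_j\mathcal H$ that equals $h$ on $U_j$.

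The map $h\mapsto(\Pi_jh)_{j\le n}$ is bounded and injective. Its range consists of all $(h_j)\in\bigoplus_j\Pi_j\mathcal H$ with $h_i=h_j$ on $U_i\cap U_j$. Indeed, such a family glues to a continuous function, which lies in $\mathcal H$ by (5.5). This range is closed, so the map is bounded below. Therefore $\Sigma=\sum_j\Pi_j$ has a bounded inverse.

The inclusion $\iota:\mathcal H_{\mu_1}\to\mathcal H$ is bounded by the closed graph theorem, and $\iota^*K_s=K_{\mu_1}(\cdot,s)$. So the bounded operator $J=I-\iota\iota^*$ satisfies
$$\langle JK_s,K_t\rangle=K_{\mu_0}(s,t)-K_{\mu_1}(s,t).$$
The covariance condition of (G3) on a set $U$ says precisely that $\Pi_UJ\Pi_U$ is Hilbert–Schmidt. By (5.4), every $\Pi_iJ\Pi_j$ is Hilbert–Schmidt, and hence so is
$$J=\Sigma^{-1}\Big(\sum_{i,j}\Pi_iJ\Pi_j\Big)\Sigma^{-1}.$$
All three conditions of (G3) now hold on $D$, and $\mu_0\sim\mu_1$. $\square$

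In the remaining proofs $\mu$ and $\tilde\mu$ are as in Lemma 5.1. Proposition 2.1 with $R=e^N$ shows that
$$\text{the law of }\ln X\text{ is equivalent to }\sum_{k\ge1}2^{-k}\mu^{\vee k}. \tag{5.6}$$

**Proof of Theorem 2.2.** Since $Z>0$, we have $\mathbb E\{H(Z)\}=\mathbb E\{H(\Theta^{[z]})\}$ for all $H\in E_\alpha$. Every non-negative measurable function on $\{f:f(z)=1\}$ extends to an element of $E_\alpha$. Hence ii) and iii) are equivalent.

By Lemma 5.1, each of iii) and iv) is equivalent to $\mu\sim\tilde\mu$, which implies i) by (5.6).

Conversely, i) and (5.6) give $\mu\ll\sum_k2^{-k}\tilde\mu^{\vee k}$, so $\mu\not\perp\tilde\mu^{\vee k}$ for some $k$. In the same way, $\tilde\mu\not\perp\mu^{\vee l}$ for some $l$. Both Cameron–Martin spaces contain the constants, so Theorem 3.1 yields $\mu\sim\tilde\mu$. $\square$

**Proof of Theorem 2.3.** i) Let $U_n$ be the closed ball of radius $1/n$ around $z$. By Lemma 5.1 and (G3), there are Borel sets $A_n$ with $\mu_{U_n}(A_n)=1$ and $\tilde\mu_{U_n}(A_n)=0$. By Lemma 5.2 iii), under $\mu^{\otimes k}$ and under $\tilde\mu^{\otimes k}$ the maximum almost surely coincides near $z$ with a single coordinate. Hence the set
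$$\{x:\ x|_{U_n}\in A_n\text{ for all large }n\}$$
has measure one under every $\mu^{\vee k}$ and measure zero under every $\tilde\mu^{\vee k}$. Now use (5.6).

ii) Suppose that every point has a compact neighbourhood on which $\gamma$ and $\tilde\gamma$ are compatible. We show that $P\not\perp\tilde P$.

The function $\tilde\rho=\sqrt{\tilde\gamma}$ is a continuous metric on the compact space $D$, so it induces the topology of $D$. By compactness and Lemma 5.1, there is $\delta>0$ such that $\mu$ and $\tilde\mu$ are equivalent on every closed $\tilde\rho$-ball of radius $\delta$. Take a $\delta/2$-net $z_1,\dots,z_k$ and put
$$O_i=\{\tilde\rho(\cdot,z_i)<\delta\},\qquad W_i=\{\tilde\rho(\cdot,z_i)\le\delta\},\qquad E=\{y:S_i(y)\subset O_i\text{ for all }i\}.$$

By (2.1), the functions $g_i=\tilde\gamma(\cdot,o)-\tilde\gamma(\cdot,z_i)$ belong to $\tilde{\mathcal H}$. Outside $O_i$ we have $\max_jg_j-g_i\ge3\delta^2/4$. So for each $y$, the vector $(y_i+ng_i)_{i\le k}$ lies in $E$ for all large $n$. By (G1), $\tilde\mu^{\otimes k}(E)>0$. In view of (5.6), it remains to prove
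$$M(\tilde\mu^{\otimes k}|_E)\ll\mu^{\vee k}. \tag{5.7}$$

With $M^*$ as in (5.1), put
$$E^*=\{y:\ M^*(y)\in C\ \text{ and }\ y_i<M^*(y)\text{ on }W_i\setminus O_i\text{ for all }i\}.$$
Then $E\subset E^*$, and $M^*=M$ on $E$. By (B) and compactness, there are non-negative $h_{i,n}\in\mathcal H$ that vanish on $W_i$ and are at least $n$ on $\{\tilde\rho(\cdot,z_i)\ge\delta+1/n\}$. Write $h_n=(h_{i,n})_{i\le k}$.

For $y\in E^*$, the set $\{s\notin O_i:y_i(s)\ge M^*(y)(s)\}$ is compact and disjoint from $W_i$. So for large $n$ we have $y_i-h_{i,n}\le M^*(y)$ on $D$, while $y_i-h_{i,n}=y_i$ on $W_i$. Thus $M(y-h_n)=M^*(y)$ for all large $n$.

Let $\mu^{\vee k}(A)=0$. We have just shown that
$$\{y\in E^*:M^*(y)\in A\}\subset\bigcup_n\big(M^{-1}(A)+h_n\big),$$
and the right side is $\mu^{\otimes k}$-null by (G1). The left side is a Borel condition on the restrictions $y_i|_{W_i}$ alone. The joint laws of these restrictions under $\mu^{\otimes k}$ and $\tilde\mu^{\otimes k}$ are equivalent, so the left side is also $\tilde\mu^{\otimes k}$-null. It contains $E\cap M^{-1}(A)$, which proves (5.7). $\square$

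**Proof of Corollary 2.4.** If $P\perp\tilde P$, Theorem 2.3 ii) gives a point $(t,j)$ with no compact neighbourhood on which the variograms are compatible. Theorem 2.3 i), applied on $\mathcal T\times\{j\}$, shows that $X_j$ and $\tilde X_j$ have singular laws. The converse is immediate. $\square$
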